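\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath}
\renewcommand{\baselinestretch}{1.2}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\C}{\mathcal{C}_\alpha}

\newtheorem{thm}{Theorem}[section]

\begin{document}

\begin{center}
{\large \bf A short proof of the selection bound for the constrained minimum criterion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} The constrained minimum criterion selects the smallest regression model that passes a likelihood ratio test of level $\alpha$. Tsao proved that the resulting estimator is consistent and that the selection is correct with asymptotic probability at least $1-\alpha$. We give a simpler proof under the same assumptions. The existing argument shows that every model passing the test contains all active variables. We dispense with that step and deduce the selection bound from the consistency of the estimator by one union bound. Two examples show that the omitted step can fail where the selection bound holds, and that the constant $1-\alpha$ cannot be improved under these assumptions.

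\section{Introduction}

Variable selection seeks the predictors on which a response depends. Consider a correctly specified regression model
\[
E(Y)=g(\X,\bb),
\]
with $n$ independent responses in $Y$, a known function $g$, design matrix $\X=[\mathbf{1},\x_1,\dots,\x_p]$ and parameter $\bb=(\beta_0,\dots,\beta_p)^T$. The number $p$ and the true parameter $\bb^t$ stay fixed as $n$ grows. We identify a model with a set $M\subseteq\{1,\dots,p\}$, the intercept being always included. The true model $M^t=\{i\geq 1:\beta_i^t\neq 0\}$ is the set of active variables.

The criteria of Akaike (1974) and Schwarz (1978) trade fit against size through a penalty. The constrained minimum criterion (CMC) instead minimizes size among the models that fit well enough. Tsao (2021) introduced it for Gaussian linear models. Tsao (2024a, Theorem 2.1) treated general regression models at a fixed level $\alpha$, and this is the theorem we reprove. Tsao (2024b) allowed $\alpha$ to tend to zero. All three proofs, which we refer to in their arXiv versions, pass through a statement about an entire confidence region: with probability tending to one, none of its vectors omits an active variable. The corresponding property of a confidence set of models is called asymptotic detectability; see Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019).

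Our proof does not use detectability. It compares just two models, the selected one and the true one. The underlying ideas have precedents in other problems. Donoho (1988) obtained lower confidence bounds by minimizing a semicontinuous measure of complexity over a confidence region. Frick, Munk and Sieling (2014) minimized the number of change points subject to a test, bounding overestimation by the level of the test and underestimation separately. Donoho, Elad and Temlyakov (2006) compared the sparsest approximate solution of a linear system directly with the true vector. Our contribution is the observation that, for the CMC, this comparison makes the second part of Tsao's theorem a consequence of the first.

Section 2 states and proves the theorem. Section 3 gives two examples, neither of which is needed for the proof. Section 4 contains some closing remarks.

\section{The constrained minimum criterion}

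Let $l(\bb)$ be the log-likelihood, with any nuisance parameters profiled out, and let $\hb$ maximize it over $\mathbb{R}^{p+1}$. Fix $\alpha\in(0,1)$, let $c$ be the $(1-\alpha)$ quantile of the $\chi^2_{p+1}$ distribution, and put
\[
\lambda(\bb)=2\{l(\hb)-l(\bb)\},\qquad \C=\{\bb:\lambda(\bb)\leq c\}.
\]
The assumptions of Tsao (2024a) are that, as $n\rightarrow\infty$,
\begin{gather}
\hb\stackrel{p}{\longrightarrow}\bb^t, \label{a1}\\
\lambda(\bb^t)\stackrel{d}{\longrightarrow}\chi^2_{p+1}, \label{a2}\\
r_n:=\sup_{\bb\in\C}\|\bb-\hb\|_2\stackrel{p}{\longrightarrow}0. \label{a3}
\end{gather}

For a model $M$, let $\hb_M$ maximize $l$ over the vectors with $\beta_i=0$ for all $i\in\{1,\dots,p\}\setminus M$. As in that paper, the maximizers are taken to exist and all statistics to be measurable. Call $M$ \emph{plausible} if $\hb_M\in\C$; the full model is always plausible. The \emph{CMC selection} $\hat M_\alpha$ is a plausible model with the fewest variables, and the \emph{CMC solution} is $\hb_\alpha=\hb_{\hat M_\alpha}$, with entries $\hat\beta_{\alpha,i}$. Tsao writes the objective as $\|\hb_M\|_0$, under the convention that the non-zero entries of $\hb_M$ are those of the intercept and of $M$. This equals $|M|+1$, so the criterion is the same. Ties may be broken by likelihood, as he does, or by any other rule.

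\begin{thm}[Tsao, 2024a] \label{thm1}
Under (\ref{a1}), (\ref{a2}) and (\ref{a3}),
\[
\mbox{(i)}\quad \hb_\alpha\stackrel{p}{\longrightarrow}\bb^t,
\qquad\qquad
\mbox{(ii)}\quad \liminf_{n\rightarrow\infty}P(\hat M_\alpha=M^t)\geq 1-\alpha.
\]
\end{thm}

The original statement writes $\lim$ for the asymptotic lower bound in (ii). This must be read as $\liminf$, since Section 3.2 shows that the limit need not exist.

\vspace{0.1in}

\noindent {\bf Proof of Theorem \ref{thm1}.}
Since $\hb_\alpha\in\C$, we have $\|\hb_\alpha-\bb^t\|_2\leq r_n+\|\hb-\bb^t\|_2$, so (i) follows from (\ref{a1}) and (\ref{a3}).

If $\hat M_\alpha\neq M^t$, then either $|\hat M_\alpha|>|M^t|$ or $\hat M_\alpha$ omits some $i\in M^t$. In the first case $M^t$ is not plausible, by minimality, so $\lambda(\bb^t)\geq\lambda(\hb_{M^t})>c$. In the second case $\hat\beta_{\alpha,i}=0$. Hence
\begin{equation}
P(\hat M_\alpha\neq M^t)\;\leq\; P\{\lambda(\bb^t)>c\}+\sum_{i\in M^t}P(\hat\beta_{\alpha,i}=0). \label{key}
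\end{equation}
The first term tends to $\alpha$ by (\ref{a2}). Each term of the sum tends to zero by (i), because $\beta_i^t\neq 0$. This proves (ii). \hfill $\Box$

\vspace{0.1in}

The triangle inequality for (i) and the bound on the probability of rejecting $M^t$ are Tsao's. His proof is already elementary, and the saving lies in its central part. There he converts correct selection into an equality of estimators and runs a second convergence argument, uniformly over $\C$, to show that the event
\[
A=\{\beta_i\neq 0\mbox{ for all }\bb\in\C\mbox{ and all }i\in M^t\}
\]
has probability tending to one. He then determines which of the $2^p$ fitted vectors can lie in $\C$ on $A$, and identifies the smallest of them. The proof above does without these steps. It uses (\ref{a1}) and (\ref{a3}) only to obtain (i), and so it also shows that (ii) holds whenever (\ref{a2}) holds and the CMC solution is consistent, whether or not $\C$ shrinks. Inequality (\ref{key}) itself is valid for every $n$ without any of the three assumptions.

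\section{Examples}

In both examples the errors are independent and normal with known variance one.

\subsection{Linear model example}

Here $P(A)$ does not tend to one, yet comparing the selected model with the true one still gives the selection bound. Let $p=3$ and $n\geq4$. Take mutually orthogonal vectors $\mathbf{1},\x_2,\x_3,\mathbf{z}$ with $\|\x_2\|_2^2=\|\x_3\|_2^2=n$ and $\|\mathbf{z}\|_2=1$, and set
\[
\x_1=\x_2+\x_3+\mathbf{z},\qquad E(Y)=\X\bb,\qquad \bb^t=(1,1,0,0)^T.
\]
Then $\X$ has full rank, $\lambda(\bb)=\|\X(\bb-\hb)\|_2^2$ and $\lambda(\bb^t)\sim\chi^2_4$. The model $\{2,3\}$ omits the active variable, and its log-likelihood ratio is $(\mathbf{z}^TY)^2$ with $\mathbf{z}^TY\sim N(1,1)$. It is therefore plausible with a positive probability that does not depend on $n$, so $P(A)$ stays bounded away from one. In particular, (\ref{a1}) and (\ref{a3}) do not both hold.

Now suppose that $\lambda(\bb^t)\leq c$. As in the proof, $|\hat M_\alpha|\leq |M^t|=1$. A wrong selection must then be $\emptyset$, $\{2\}$ or $\{3\}$. Its fitted mean is orthogonal to $\x_2$ or to $\x_3$, and so is at distance at least $\sqrt n$ from $\X\bb^t$. But $\hb_\alpha$ and $\bb^t$ both lie in $\C$, which gives $\|\X(\hb_\alpha-\bb^t)\|_2\leq 2\sqrt c$. Thus $P(\hat M_\alpha=M^t)\geq 1-\alpha$ as soon as $n>4c$.

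\subsection{Nonlinear model example}

This deliberately irregular example shows that the three assumptions give neither a better constant in (ii) nor the existence of a limit. Let $p=1$, $\mathbf{1}^T\x_1=0$, $\|\x_1\|_2^2=n$ and $\bb^t=(1,0)^T$. Put $a_n=n^{-1/4}$ for odd $n$ and $a_n=0$ for even $n$. With $I$ denoting an indicator, let
\[
g(\X,\bb)=\X h_n(\bb),\qquad h_n(\bb)=\bigl(\beta_0,\;\beta_1+a_nI\{\beta_0\neq1\}\bigr)^T.
\]
The map $h_n$ is a bijection of $\mathbb{R}^2$ that fixes $\bb^t$ and moves no point by more than $a_n$. The vector $Z=(Z_1,Z_2)^T=n^{-1/2}\X^T(Y-\mathbf{1})$ is standard normal, and
\[
\lambda(\bb)=\bigl\|Z-\sqrt n\,\{h_n(\bb)-\bb^t\}\bigr\|_2^2.
\]
Hence $\lambda(\bb^t)=\|Z\|_2^2\sim\chi^2_2$. Moreover, every point of $\C$, including $\hb$, lies within $a_n+(\|Z\|_2+\sqrt c)/\sqrt n$ of $\bb^t$. So (\ref{a1}), (\ref{a2}) and (\ref{a3}) hold at every level $\alpha$.

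The true model is empty, so it is selected exactly when it is plausible. Treating $\beta_0=1$ and $\beta_0\neq1$ separately gives, almost surely,
\[
\lambda(\hb_\emptyset)=\min\bigl\{\|Z\|_2^2,\;(Z_2-\sqrt n\,a_n)^2\bigr\}.
\]
Along odd $n$ we have $\sqrt n\,a_n\rightarrow\infty$, so $P(\hat M_\alpha=M^t)\rightarrow P(\|Z\|_2^2\leq c)=1-\alpha$. For even $n$ this probability equals the constant $P(Z_2^2\leq c)$, which exceeds $1-\alpha$.

\section{Concluding remarks}

The proof also covers a varying level. Suppose that (\ref{a1}) and (\ref{a2}) hold, that $\alpha_n\rightarrow0$, and that (\ref{a3}) holds for the regions $\mathcal{C}_{\alpha_n}$. Part (i) is proved as before. The threshold now tends to infinity, so the first term of (\ref{key}) tends to zero by (\ref{a2}), and $P(\hat M_{\alpha_n}=M^t)\rightarrow1$. This recovers Theorem 3.2 of Tsao (2024b) without analysing the best model of each size or treating an empty true model separately.

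Tsao (2024a) points out that, for Wald and score regions, coverage of $\bb^t$ need not imply coverage of $\hb_{M^t}$. This difficulty disappears if the criterion is modified to choose a vector with the fewest non-zero slopes from the whole region, in the spirit of the high-confidence-set methods discussed by Fan, Han and Liu (2014). A selection larger than $M^t$ then implies directly that $\bb^t$ is not covered. For the modified criterion, the same proof gives (i) and (ii) under (\ref{a1}) for any region that contains $\hb$, satisfies (\ref{a3}) and has asymptotic coverage at least $1-\alpha$.

\end{document}
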